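# Affine Scaling With Stepsizes Bounded Below Can Fail From Every Starting Point For Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

For each $\delta\in(0,1]$, we give a semidefinite program of order $O(1+\log(1/\delta))$ on which the affine scaling algorithm converges to a non-optimal point from every interior feasible starting point, under every choice of short or long steps with stepsizes at least $\delta$. This program and its dual have interior feasible solutions, but its optimal set is a segment and strict complementarity fails. We also give block diagonal programs of order five which are nondegenerate everywhere and have unique, strictly complementary optimal solutions. For each fixed stepsize, the algorithm fails on one of them when started at the analytic center.

## 1 Introduction

Many interior point methods carry over from linear programming (LP) to semidefinite programming (SDP) together with their convergence theory. The affine scaling algorithm of Dikin [2] is an exception. For LP, Tsuchiya and Muramatsu [11] proved that it converges to an optimal solution from any interior point if each step goes a fixed fraction, at most $2/3$, of the way to the boundary. Mascarenhas [5] showed that it can fail with the fraction $0.999$.

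For SDP, the algorithm was proposed by Faybusovich [3], and its continuous trajectories were shown to converge by Goldfarb and Scheinberg [4]. Muramatsu [6] then found a $2\times2$ program on which, for each stepsize, the iterates converge to a non-optimal point if they start in a certain region near the boundary. Failure from suitably chosen starting points was also proved by Vanderbei [12] for a semi-infinite LP, and by Muramatsu and Vanderbei [7] for primal-dual affine scaling algorithms. On the positive side, Qian, Liao and Sun [9] gave an Armijo-like stepsize rule under which all accumulation points are optimal when the optimal set is nonempty and bounded. Renegar and Sondjaja [10] obtained a polynomial-time variant with a different search direction.

The counterexample in [6] leaves open the possibility, raised at the end of that paper, that a good starting point restores convergence. One might hope, for instance, that a small universal stepsize works for all programs when the algorithm starts on the central path.

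We show that this is not so. For each $\delta\in(0,1]$, we construct a primal and dual strictly feasible program, of order $O(1+\log(1/\delta))$, which has *no good starting point at all*. From every interior feasible point, the iterates converge to a non-optimal point as long as the stepsizes are at least $\delta$ (Theorem 8). The steps may be short or long, and may vary arbitrarily from one iteration to the next.

Unlike the program in [6], this one has neither a unique optimal solution nor strict complementarity. We therefore give a second example, of order five, with all the regularity properties of [6], nondegeneracy being understood within block diagonal matrices. Given a fixed stepsize, we can choose its data so that the algorithm fails from the analytic center, and from all points of the central path whose barrier parameter exceeds a prescribed positive number (Theorem 11 and Corollary 12).

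Section 2 recalls the algorithm. Section 3 treats the first example and Section 4 the second. Section 5 contains concluding remarks.

## 2 The Affine Scaling Algorithm for SDP

We work in the space of real symmetric matrices of order $n$ with a prescribed block diagonal structure, and write $C\bullet X=\mathrm{tr}(CX)$. The primal and dual problems are

$$\min C\bullet X\ \text{ subject to }\ A_i\bullet X=b_i\ (i=1,\dots,m),\quad X\succeq0,\tag{1}$$

$$\max b^Tu\ \text{ subject to }\ S+\sum_i u_iA_i=C,\quad S\succeq0.\tag{2}$$

Let $\mathcal V=\{H\mid A_i\bullet H=0\text{ for all }i\}$. For $X\succ0$, put

$$\langle H,H'\rangle_X=\mathrm{tr}(X^{-1}HX^{-1}H'),\qquad \|H\|_X=\|X^{-1/2}HX^{-1/2}\|_F.$$

Since the Frobenius norm bounds the spectral norm, diagonal entries satisfy

$$|H_{jj}|\le X_{jj}\|H\|_X.\tag{3}$$

At an interior feasible point $X$, the dual estimate $S(X)$ minimizes $\|X^{1/2}SX^{1/2}\|_F$ over the matrices $S=C-\sum_i u_iA_i$. The affine scaling direction is $D(X)=XS(X)X$.

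**Proposition 1** *We have $D(X)\in\mathcal V$, and $\langle D(X),H\rangle_X=C\bullet H$ for all $H\in\mathcal V$.*

*Proof:* The normal equations for $S(X)$ are $A_i\bullet XS(X)X=0$. For $H\in\mathcal V$, we have $\langle D(X),H\rangle_X=S(X)\bullet H=C\bullet H$. □

In particular, $D(X)$ is unchanged if the block structure is imposed by linear equations on a full matrix.

An iteration has the form

$$X^+=X-P,\qquad P=\alpha D(X),\quad\alpha>0.\tag{4}$$

By Proposition 1, $P$ is the unique minimizer of $\|H\|_X$ among the $H\in\mathcal V$ with $C\bullet H=C\bullet P$.

A *short step* with stepsize $\lambda\le1$ has $\|P\|_X=\lambda$. It gives $X^+\succ0$ if $\lambda<1$, and also for $\lambda=1$ if $P$ has two nonzero blocks. A *long step* with stepsize $\mu<1$ goes the fraction $\mu$ of the way to the boundary. In that case $\mu$ is the largest eigenvalue of $X^{-1/2}PX^{-1/2}$, so $\|P\|_X\ge\mu$.

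We call an infinite sequence $\{X_k\}$ of interior feasible points a *$\delta$-sequence* if each of its steps has the form (4) with $\|P\|_X\ge\delta$. This covers any mixture of short and long steps with stepsizes at least $\delta$. Throughout, the superscript $+$ refers to the next iterate, and the subscript $k$ to the $k$-th iteration.

We compute norms by the following formula.

**Proposition 2** *Let*

$$X=\begin{pmatrix}Y&\xi\\ \xi^T&y\end{pmatrix}\succ0,\qquad H=\begin{pmatrix}Z&\zeta\\ \zeta^T&\eta\end{pmatrix},\qquad r=Y^{-1}\xi,\quad g=y-\xi^Tr.$$

*Then*

$$\|H\|_X^2=\|Z\|_Y^2+\frac2g(\zeta-Zr)^TY^{-1}(\zeta-Zr)+\frac{(\eta-2r^T\zeta+r^TZr)^2}{g^2}.$$

*Proof:* The norm is unchanged when the same congruence is applied to $X$ and $H$. Use the congruence by $\begin{pmatrix}I&-r\\0&1\end{pmatrix}$, which takes $X$ to $\mathrm{diag}(Y,g)$. □

## 3 An Example

Let $d\ge2$. The variables are $x_0,\dots,x_d,s,y$, and we abbreviate $t=x_0$ and $z=x_d$. Consider the problem

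$$\begin{aligned}\min\ t\quad\text{subject to}\quad&\begin{pmatrix}1&x_i\\x_i&x_{i-1}\end{pmatrix}\succeq0\ \ (i=1,\dots,d),\qquad z\ge0,\\ &\begin{pmatrix}t&0&s\\0&1&z\\s&z&y\end{pmatrix}\succeq0,\qquad s\ge0,\qquad1-y\ge0.\end{aligned}\tag{5}$$

The matrices $X$ with these diagonal blocks form an affine space, so (5) is an instance of (1) with $n=2d+6$. The chain $x_{i-1}\ge x_i^2$ is the repeated squaring device usually attributed to Khachiyan; see [8].

The problem has interior feasible points. Its optimal value is $0$, attained exactly when $x_0=\dots=x_d=s=0$ and $0\le y\le1$. Its level sets are bounded, so no nonzero $H\succeq0$ in $\mathcal V$ has $C\bullet H\le0$. By the theorem of the alternative, the dual has an interior feasible solution too.

Strict complementarity fails. Indeed, $z/t$ is unbounded on the feasible region, so the multiplier of $z\ge0$ vanishes in every dual optimal solution, as does $z$ in every primal one.

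At an interior point, all the variables and the following quantities are positive:

$$f_i=x_{i-1}-x_i^2,\quad h=\frac{s^2}t,\quad g=y-z^2-h,\quad e=1-y,\quad q=\frac hg,\quad\theta=\frac{2h}{2h+g}.$$

The plan of the proof is as follows. If $t\to0$, then $z\to0$, but the chain lets $z$ decrease only at a relative rate of $3^{-d/2}$ per step. Meanwhile the steps in $t$ and $s$ reduce the slack $g$ at a much higher rate, and a step in $z$ is at most of order $\sqrt g$. Hence $z$ stops before it reaches $0$. The last argument, in which a geometrically decreasing slack bounds the total motion, is that of [6]. Our task is to show that no sequence escapes it.

We identify $H\in\mathcal V$ with the corresponding vector $p=(p_0,\dots,p_d,p_s,p_y)$. Define linear forms $\tau,U,a$ in $p$ by

$$p_0=t\tau,\qquad p_s=s(\tau+U),\qquad p_y=ga+2zp_d+h(\tau+2U).\tag{6}$$

Put $M=2d+2$, and let $w(p)\in R^M$ have the entries

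$$\beta_i=\frac{p_{i-1}-2x_ip_i}{f_i},\quad\gamma_i=p_i\sqrt{\frac2{f_i}}\quad(1\le i\le d),\qquad\beta_{d+1}=\frac{p_d}z,\quad\gamma_{d+1}=p_d\sqrt{\frac2g}.$$

Writing $|\cdot|$ for the Euclidean norm, we get from Proposition 2

$$\|H\|_X^2=Q(p)+\frac{p_y^2}{e^2},\qquad Q(p)=|w(p)|^2+\tau^2+a^2+2qU^2+(\tau+U)^2.\tag{7}$$

From now on $p$ denotes the step $P$ in (4), and $\tau,U,a$ denote the values of these forms at $p$. We have $0<\tau<1$. Since $p_0>0$ is a diagonal entry of two blocks of $P$, all short and long steps are well defined and lead to interior points. Direct substitution gives

$$\frac{f_i^+}{f_i}=1-\beta_i-\frac{\gamma_i^2}2\quad(1\le i\le d),\qquad\frac{z^+}z=1-\beta_{d+1},\tag{8}$$

$$h^+=h-h(\tau+2U)+G,\qquad g^+=g-ga-p_d^2-G,\qquad\text{where }G=\frac{hU^2}{1-\tau}.\tag{9}$$

We first disregard the last term of $\|H\|_X^2$ in (7). Let $\bar p$ minimize $Q$ subject to $\bar p_0=p_0$, and put $\bar w=w(\bar p)$ and $N=|\bar w|$. This minimization separates in the coordinates $(p_1,\dots,p_d)$, $a$ and $U$, and yields

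$$a(\bar p)=0,\qquad U(\bar p)=-(1-\theta)\tau,\qquad Q(\bar p)=N^2+(1+\theta)\tau^2.$$

**Proposition 3** *All entries of $\bar w$ are positive, and $0<\bar p_i\le3^{-i/2}\tau x_i$ for $i=0,\dots,d$.*

*Proof:* In this proof, $\beta_i$ is evaluated at $\bar p$. Put $r_i=\bar p_i/x_i$. Let $F_i=\beta_{i+1}/f_{i+1}$ for $i<d$, and $F_d=\bar p_d/z^2+2\bar p_d/g$. Stationarity of $|w|^2$ and the definition of $\beta_i$ give

$$\beta_i=r_i+\frac{f_iF_i}{2x_i},\qquad\bar p_{i-1}=2x_i^2r_i+f_i\beta_i\qquad(1\le i\le d).\tag{10}$$

These equations determine $\bar p_{d-1},\dots,\bar p_0$ as multiples of $\bar p_d$. Suppose for the moment that $\bar p_d>0$. We show by downward induction that $x_iF_i\ge r_i>0$. This is clear for $i=d$.

If it holds for some $i\ge1$, put $\rho=x_{i-1}/x_i^2=1+f_i/x_i^2$. Then $\beta_i\ge r_i(\rho+1)/2\ge r_i$, and

$$\frac{r_{i-1}}{r_i}\ge\frac{2+(\rho-1)(\rho+1)/2}{\rho}=\frac{\rho^2+3}{2\rho}\ge\sqrt3.$$

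Moreover, $f_i\bar p_{i-1}\le f_i(2x_i^2+f_i)\beta_i\le x_{i-1}^2\beta_i$, which says that $r_{i-1}\le x_{i-1}F_{i-1}$. This completes the induction.

Thus $\bar p_0$ is a positive multiple of $\bar p_d$, so $\bar p_d$ is indeed positive. The proposition follows from $r_0=\tau$. □

Put $L=\bar p_y$. By Proposition 3 and $d\ge2$,

$$L=2z\bar p_d+(2\theta-1)h\tau,\qquad0\le2z\bar p_d\le z^2\tau,\qquad|L|\le y\tau.\tag{11}$$

Next we describe the effect of the block $1-y$.

**Proposition 4** *There is a direction $v$ with $v_0=0$, $v_d\ge0$ and $|v_{i-1}|\le2x_i|v_i|$ for $1\le i\le d$, such that, with*

$$\Gamma=g^2+2\theta gh+2zv_d,\qquad\varphi=\frac L{e^2+\Gamma},\qquad E=\frac{|L|}{\sqrt{e^2+\Gamma}},\tag{12}$$

*we have $p=\bar p-\varphi v$ and*

$$a=-g\varphi,\qquad U=\theta a-(1-\theta)\tau,\qquad p_y=e^2\varphi,\tag{13}$$

$$Q(p-\bar p)\le E^2,\qquad\|P\|_X^2=N^2+(1+\theta)\tau^2+E^2.\tag{14}$$

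*Proof:* Let $Q(\cdot,\cdot)$ be the bilinear form of $Q$. Define $v$ by requiring $v_0=0$ and $Q(v,p')=p'_y$ for all $p'$ with $p'_0=0$. By (6) and (7), we have $a(v)=g$, $U(v)=2h/(2q+1)=\theta g$, and $w(v)^Tw(p')=2zp'_d$ for these $p'$. Hence $2zv_d=|w(v)|^2\ge0$ and $Q(v)=v_y=\Gamma$.

The vector $\bar p-\varphi v$ has $y$-component $L-\varphi\Gamma=e^2\varphi$. Its inner product $\langle\cdot,\cdot\rangle_X$ with any $p'$ having $p'_0=0$ is therefore $-\varphi p'_y+\varphi p'_y=0$. So it is the minimizer $p$. Now (13) is immediate, and (14) follows from $Q(\bar p,v)=0$ and $\varphi^2(\Gamma+e^2)=E^2$.

Finally, $v$ satisfies

$$\frac{\beta_{i+1}(v)}{f_{i+1}}=\frac{2(x_i\beta_i(v)-v_i)}{f_i}\qquad(1\le i<d).$$

These equations are homogeneous, so in proving $|v_{i-1}|\le2x_i|v_i|$ we may assume $v_1\ge0$. Then $\beta_1(v)\le0$, and induction gives $\beta_i(v)\le0$ and $v_i\ge0$ for all $i\le d$. That is, $0\le v_{i-1}\le2x_iv_i$. □

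The next proposition shows that a sequence tending to optimality must reduce $t$ by a definite fraction at every late step.

**Proposition 5** *Let $0<\delta\le1$ and $K\ge1$. Suppose that a $\delta$-sequence satisfies $t_k\to0$, and $E_k\le K\tau_k$ for all $k\ge k_0$. Then*

$$\tau_k\ge\frac{\delta^3}{50K^2M^{7/2}}\qquad\text{for all }k\ge k_0.$$

*Proof:* The number $\omega=N/\tau=\min\{|w(p')|\mid p'_0=t\}$ depends only on the current point. We shall show that once $\omega$ is large, it grows geometrically.

Consider an iteration $k\ge k_0$, and put $\eta=K\tau$. By (14), $|w(p)-\bar w|\le\eta$ and $|a|\le\eta$. Each $x_i$ is a diagonal entry of one of the first $d+1$ blocks, whose squared norms are included in $Q$. So (3) gives $|p_i-\bar p_i|\le\eta x_i$, and hence

$$x_i^+\le(1+\eta)x_i.\tag{15}$$

We attach a ratio $\rho_j>0$ to each entry $w_j$ of $w$. It is $f_i^+/f_i$ for $\beta_i$ and $\gamma_i$ with $i\le d$, it is $z^+/z$ for $\beta_{d+1}$, and it is $g^+/g$ for $\gamma_{d+1}$. By (8), (9) and the positivity of $\bar w$,

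$$\rho_j\le\begin{cases}1+\eta-\bar w_j&\text{for the entries }\beta_i,\\ 1+\eta-\frac12\max(\bar w_j-\eta,0)^2&\text{for the entries }\gamma_i.\end{cases}\tag{16}$$

Since $\rho_j>0$ and $\eta\le K$, we obtain $\bar w_j\le3K$. Therefore

$$\tau=N/\omega\le3K\sqrt M/\omega.\tag{17}$$

Let $w^+$ be the map $w$ at the next point, and choose $p'$ with $p'_0=t^+$ and $|w^+(p')|=\omega^+$. Put $\pi_i=\prod_{l=1}^i(x_l^+/x_l)$, with $\pi_0=1$, and $p''_i=\pi_ip'_i$. For $1\le i\le d+1$, writing $\rho$ for the ratio attached to the entry concerned, we have

$$\beta_i(p'')=\pi_{i-1}\,\rho\,\beta_i^+(p'),\qquad\gamma_i(p'')=\pi_{\min(i,d)}\sqrt\rho\,\gamma_i^+(p').$$

By (15) and (16), it follows that $w_j(p'')^2\le(1+\eta)^{M-1}\rho_j\,w_j^+(p')^2$. The minimality of $\bar p$ gives

$$\bar w^Tw(p'')=N^2t^+/p_0=N\omega(1-\tau).$$

Hence, by the Cauchy–Schwarz inequality,

$$\left(\frac\omega{\omega^+}\right)^2\le\frac{(1+\eta)^{M-1}}{(1-\tau)^2}\sum_j\frac{\bar w_j^2}{N^2}\rho_j.\tag{18}$$

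Now suppose that $\omega\ge\omega_*=48K^2M^{7/2}/\delta^2$. Then (17) gives $\eta\le\delta^2/(16M^3)\le0.1\delta/\sqrt M$, and (14) gives $N^2\ge\delta^2-3\eta^2\ge(0.9\delta)^2$. The largest entry of $\bar w$ is at least $N/\sqrt M$, and by (16) its ratio is at most $1+\eta-\delta^2/(4M)$. All other ratios are at most $1+\eta$. Thus the sum in (18) is at most $1+\eta-\delta^2/(4M^2)$, and

$$2\log\frac\omega{\omega^+}\le4\tau+M\eta-\frac{\delta^2}{4M^2}\le2M\eta-\frac{\delta^2}{4M^2}\le-\frac{\delta^2}{8M^2}.$$

By induction, $\omega$ grows geometrically from this iteration on. Then $\sum\tau_k<\infty$ by (17), so $t_k=t_0\prod_{l<k}(1-\tau_l)$ has a positive limit, contrary to the hypothesis.

Therefore $\omega_k<\omega_*$ for all $k\ge k_0$. Now (14) gives $\delta^2\le\tau_k^2(\omega_*^2+3K^2)$, which implies the claim. □

We now turn to the $3\times3$ block.

**Proposition 6** *Consider a sequence of interior points generated by (4).*

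*(i) If $2h\ge g$, then $\varphi\ge0$, $a\le0$, $y^+\le y$ and $2h^+\ge g^+$.*

*(ii) If $z_k\to0$, then there is a $K\ge1$ such that $E_k\le K\tau_k$ for all $k$.*

*(iii) If $z_k\to0$ and $\tau_k\ge\tau_*>0$ for all large $k$, then $2h_k\ge g_k$ for all large $k$, $\sum|a_k|<\infty$, and $g_k+h_k=O(\exp(-\tau_*^2k/20))$.*

*Proof:* (i) Here $\theta\ge1/2$, so $L\ge0$, and the first three claims follow from (12) and (13). The last follows from the identity

$$2h^+-g^+=(2h-g)\bigl(1-\theta\tau-(1+\theta)a\bigr)+3G+p_d^2.$$

This is obtained by substituting $\tau+2U=(2\theta-1)\tau+2\theta a$ into (9).

(ii) If $2h\ge g$ at some iteration, then $e$ is nondecreasing from then on, by (i). Otherwise $1-z^2=e+g+h\le\frac32(e+g)$ at every iteration. In both cases

$$\inf_k\,(e_k^2+g_k^2)>0.\tag{19}$$

The claim follows, since $E\le\tau/\sqrt{e^2+g^2}$ by (11) and (12).

(iii) Suppose that $2h_k<g_k$ for all $k$. Then $\theta<1/2$ and $-h\tau\le L\le z^2\tau$. Since $a=-gL/(e^2+\Gamma)$, we get

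$$-\frac{z^2\tau}{e^2+g^2}\le a\le\frac{h\tau}g<\frac\tau2.$$

By (19), $|a|\le\tau/2$ for large $k$, and then $U\le-\tau/4$. Now (9) gives $g^+/g\le3/2$ and

$$\frac{h^+}h-\frac{g^+}g\ge(1-2\theta)(\tau+a)+U^2\ge\frac{\tau^2}{16}.$$

Thus $q^+\ge(1+\tau_*^2/24)q$ for large $k$, contradicting $q_k<1/2$. By (i), we conclude that $2h_k\ge g_k$ for all large $k$.

From then on, $y$ is nonincreasing and $e$ is nondecreasing. Hence $|a|=g(y-y^+)/e^2$ is summable. Since $a\le0$, we have $G\ge h(1-\theta)^2\tau^2$. Since $\theta\ge1/2$ and $\tau<1$, it follows that

$$G+(2\theta-1)h\tau\ge\theta^2h\tau^2\ge h\tau^2/4.$$

Put $V=g+h/2$, so that $V\le5h/2$. By (9),

$$V^+\le V+|a|(g+\theta h)-\tfrac12\bigl(G+(2\theta-1)h\tau\bigr)\le V\left(1+2|a|-\frac{\tau^2}{20}\right).$$

Multiplying these inequalities completes the proof. □

**Proposition 7** *If a sequence of interior points generated by (4) has $\lim t_k>0$, then it converges.*

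*Proof:* The sequence lies in a bounded level set, and $\sum\tau_k<\infty$. By Proposition 3 and (11), the $\bar p_i$ and $|L|$ are summable over the iterations. From $|\varphi|(e^2+\Gamma)=|L|$ we see that $|p_y|$, $\theta h|a|$ and $z|\varphi|v_d$ are summable. The inequalities $|v_{i-1}|\le2x_i|v_i|$ then show that $|\varphi v_i|$ is summable for $i<d$. Hence $y$ and $x_0,\dots,x_{d-1}$ converge.

Also, $z|p_d|$ and $s|p_s|=th\theta|\tau+a|$ are summable. Since $(z^+)^2\ge z^2-2z|p_d|$, the bounded sequence $z_k^2$ is nondecreasing up to summable errors, and so converges. The same argument applies to $s_k^2$. As $z_k$ and $s_k$ are positive, they converge too. □

**Theorem 8** *Let $0<\delta\le1$ and $d\ge90+13\log(1/\delta)$, with the natural logarithm. Then every $\delta$-sequence for (5) converges to a non-optimal point. In particular, the short step algorithm with stepsizes in $[\delta,1]$ and the long step algorithm with stepsizes in $[\delta,1)$ converge to a non-optimal point from every interior feasible starting point.*

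Since the starting point is arbitrary, it is enough that all but finitely many steps satisfy $\|P\|_X\ge\delta$.

*Proof:* By Proposition 7, it suffices to rule out $t_k\to0$. Suppose that $t_k\to0$. Then $z_k\to0$, because $z^{2^d}<t$.

By Propositions 6(ii) and 5, $\tau_k$ is bounded away from zero. By Proposition 6(iii), $y_k=z_k^2+g_k+h_k\to0$. Consequently $E\le y\tau/e\le\tau$ for all large $k$. We may therefore apply Proposition 5 again, now with $K=1$, and get a bound which does not depend on the sequence:

$$\tau_k\ge\tau_*=\frac{\delta^3}{50M^{7/2}}\qquad\text{for all large }k.$$

Since $g^+>0$, (9) gives $p_d^2\le g(1+|a|)$. By Proposition 6(iii), $|z_k-z_{k+1}|=O(\exp(-\tau_*^2k/40))$. Summing from $k$ to infinity and using $z_k\to0$, we obtain

$$z_k=O(\exp(-\tau_*^2k/40)).\tag{20}$$

On the other hand, $\varphi\ge0$ for all large $k$ by Proposition 6. Propositions 3 and 4 then give $p_d=\bar p_d-\varphi v_d\le3^{-d/2}z$. Hence, for some $c>0$,

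$$z_k\ge c\,(1-3^{-d/2})^k.\tag{21}$$

The function $\frac d2\log3-7\log(2d+2)-\log(2\cdot10^5)$ is positive at $d=90$, and its derivative exceeds $6/13$ for $d\ge90$. Our choice of $d$ thus ensures $3^{d/2}\ge2\cdot10^5M^7\delta^{-6}$, that is, $3^{-d/2}\le\tau_*^2/80$. It follows that $1-3^{-d/2}>\exp(-\tau_*^2/40)$, so (21) contradicts (20). □

## 4 A Nondegenerate Example

For $0\le\epsilon<1$, consider the problem

$$\min\ t+\epsilon^3y\quad\text{subject to}\quad X=\mathrm{diag}\left(\begin{pmatrix}t&s\\s&y\end{pmatrix},\ s-\epsilon,\ 1-y,\ 1-t\right)\succeq0.\tag{22}$$

Its feasible region is bounded and has interior points. The dual feasible matrices are the positive semidefinite matrices of the form

$$S=\mathrm{diag}\left(\begin{pmatrix}1+\sigma_3&-\sigma_1/2\\-\sigma_1/2&\epsilon^3+\sigma_2\end{pmatrix},\ \sigma_1,\ \sigma_2,\ \sigma_3\right),$$

and $\sigma=(1,1,1)$ gives an interior one.

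We use the nondegeneracy of Alizadeh, Haeberly and Overton [1], within the space of block diagonal matrices. A primal feasible $X$ is nondegenerate if no nonzero $Y\in\mathcal V^\perp$ has $YX=0$. A dual feasible $S$ is nondegenerate if no nonzero $H\in\mathcal V$ has $HS=0$.

**Proposition 9** *For $0<\epsilon<1$, all primal and dual feasible solutions of (22) are nondegenerate. The optimal solutions are unique and strictly complementary, and the primal one is $(t,s,y)=(\epsilon^2,\epsilon,1)$.*

*Proof:* Suppose that $0\ne Y\in\mathcal V^\perp$ and $YX=0$. The scalar blocks of $Y$ are $-2Y_{12}$, $Y_{22}$ and $Y_{11}$, so the first block of $Y$ is nonzero. The first block of $X$ is therefore singular. As its entries are positive, $Y_{11},Y_{12},Y_{22}$ are all nonzero. This forces $s=\epsilon$ and $t=y=1$, contradicting the singularity.

Suppose that $0\ne H\in\mathcal V$ and $HS=0$. The first block of $H$ is nonzero, so that of $S$ is singular. The latter has a positive diagonal, so $\sigma_1\ne0$, which forces $H_{12}=0$. Then $HS=0$ gives $H_{11}=H_{22}=0$, a contradiction.

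The stated point and $\sigma=(2\epsilon,\epsilon^2-\epsilon^3,0)$ give feasible matrices $X^*$ and $S^*$ with $X^*S^*=0$, of ranks $2$ and $3$. They are thus optimal and strictly complementary. Any optimal $X$ and $S$ satisfy $(X-X^*)S^*=0$ and $(S-S^*)X^*=0$, so uniqueness follows from nondegeneracy. □

We keep the notation $h,g,e,q,\tau,U,a,G$ of Section 3, now with $z=p_d=0$. Thus $y=g+h$, and (6) and (9) remain valid. With $\chi=1+t^2/(1-t)^2$ and $\kappa=s^2/(s-\epsilon)^2$, Proposition 2 gives

$$\|P\|_X^2=\chi\tau^2+a^2+2qU^2+\kappa(\tau+U)^2+p_y^2/e^2.$$

In this section we put $\theta=2q/(2q+\kappa)$ and $\varphi=p_y/e^2-\alpha\epsilon^3$. In the coordinates $a,U,\tau$, Proposition 1 reads

$$a+g\varphi=0,\qquad2qU+\kappa(\tau+U)+2h\varphi=0,\qquad\chi\tau+\kappa(\tau+U)+h\varphi=\alpha t.$$

Using (6), we obtain

$$a=-g\varphi,\qquad U=\theta a-(1-\theta)\tau,\qquad p_y=(g+2\theta h)a+(2\theta-1)h\tau,\tag{23}$$

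$$\alpha t=\bigl(\chi+2q(1-\theta)\bigr)\tau+(1-2\theta)qa.\tag{24}$$

Let $\Omega$ be the interior of the feasible region of (22) for $\epsilon=0$, in the $(t,s,y)$-space. For $0<\delta\le1$, define

$$\Phi=\sqrt y+\frac{14}\delta\sqrt g,\qquad\mathcal F=\{(t,s,y)\in\Omega\mid t+y<1/2,\ \Phi<\delta/4\}.$$

The set $\mathcal F$ is open and does not depend on $\epsilon$.

**Proposition 10** *(i) For $\epsilon=0$, every $\delta$-sequence enters $\mathcal F$.*

*(ii) For $0<\epsilon<1$, every $\delta$-sequence which enters $\mathcal F$ converges to a point with $y\le1/16$.*

*Proof:* (i) Here $\kappa=1$ and $0<\tau<1$. Equations (23) give (12) and (13) with $z=0$ and $L=(2\theta-1)h\tau$. The proof of Proposition 6 uses only (9) and (11)–(13), so that proposition applies. By (24),

$$\delta^2\le\|P\|_X^2=\alpha t\tau=(\chi+\theta)\tau^2+E^2.$$

Since $t$ decreases, $\chi$ is bounded. By Proposition 6(ii), $\tau_k$ is therefore bounded away from zero. Hence $t_k\to0$, and $y_k=g_k+h_k\to0$ by Proposition 6(iii).

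(ii) The objective value decreases, so after the sequence enters $\mathcal F$ we always have $t<1/2$ and $\chi\le2$. We claim that, at any such iterate with $\Phi<\delta/4$,

$$\Phi-\Phi^+\ge\tfrac12\bigl|\sqrt{y^+}-\sqrt y\bigr|.\tag{25}$$

At such an iterate, $y<\delta^2/16$ and $e^2\ge1/4$.

First suppose that $p_y\ge0$. Then $-a=g\varphi\le4gp_y$, so $g^+\le g+4g^2p_y$ by (9). Hence

$$\sqrt{g^+}-\sqrt g\le2g^{3/2}p_y\le4y^2\bigl(\sqrt y-\sqrt{y^+}\bigr),$$

and (25) follows from $56y^2/\delta\le1/2$.

Next suppose that $p_y<0$. Then $\varphi<0$ and $a>0$, and (23) gives

$$(1-2\theta)h\tau>(g+2\theta h)a>0.$$

Multiplying (24) by $\tau$ now shows that $\alpha t\tau>0$. Thus $\tau>0$, $\theta<1/2$ and $2\theta a<(1-2\theta)\tau$. Consequently,

$$|p_y|\le h\tau,\qquad U<-\tau/2,\qquad G\ge h\tau^2/4,\qquad\alpha t\le(2+2q)\tau+qa.$$

Since $\epsilon^3<s^2<ty$, we have

$$a=\frac{g|p_y|}{e^2}+g\alpha\epsilon^3\le4gh\tau+gy\bigl((2+2q)\tau+qa\bigr)\le3y^2\tau+y^2a,$$

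so $a\le\tau$. Therefore

$$\delta^2\le\|P\|_X^2=\alpha(t\tau+\epsilon^3p_y)\le\alpha t\tau\le3(1+q)\tau^2=\frac{3y\tau^2}g.$$

Together with $g^+\le g-G$, this gives

$$\sqrt{y^+}-\sqrt y\le\frac{h\tau}{2\sqrt y}\le\frac{2G}{\tau\sqrt y}\le\frac{2\sqrt3\,G}{\delta\sqrt g}\le\frac7\delta\bigl(\sqrt g-\sqrt{g^+}\bigr),$$

and (25) follows again.

By induction, (25) holds at all later iterations. Hence $\Phi$ and $y$ converge, and $y\le\Phi^2<1/16$. It follows that $g$ and $h=y-g$ converge. Since the objective value converges, so do $t$ and $s=\sqrt{th}$. □

**Theorem 11** *Let $0<\delta\le1/2$, and let $\mathcal K$ be a compact subset of $\Omega$. There is an $\epsilon_0>0$ such that the following holds for (22) whenever $0<\epsilon\le\epsilon_0$. Every point of $\mathcal K$ is interior feasible. If the algorithm starts in $\mathcal K$, and each step is a short step with stepsize in $[\delta,1]$ or a long step with stepsize in $[\delta,1-\delta]$, then the iterates converge to a point with $y\le1/16$.*

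Note that this limit is not optimal, since the optimal solution has $y=1$.

*Proof:* The first assertion holds because $s$ has a positive minimum on $\mathcal K$.

Let $\Lambda$ be the disjoint union of the two intervals of stepsizes. The space $\Lambda^{\mathbb N}$ of stepsize sequences is compact in the product topology. The feasible region is bounded, and every nonzero element of $\mathcal V$ has at least two nonzero blocks. So each step is well defined and leads to an interior point. That point depends continuously on $\epsilon$, the current point and the stepsize.

Fix an element of $\mathcal K\times\Lambda^{\mathbb N}$. By Proposition 10(i), for $\epsilon=0$ some iterate lies in the open set $\mathcal F$. By continuity, the iterate with the same index lies in $\mathcal F$ for all small $\epsilon$ and all elements in a neighborhood of the fixed one. Finitely many such neighborhoods cover $\mathcal K\times\Lambda^{\mathbb N}$. Hence there is an $\epsilon_0\in(0,1)$ such that all the sequences in question enter $\mathcal F$ when $\epsilon\le\epsilon_0$. Proposition 10(ii) completes the proof. □

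The central path consists of the minimizers $X(\nu)$ of $C\bullet X/\nu-\log\det X$ over the interior feasible points. The analytic center is $X(\infty)$.

**Corollary 12** *Let $0<\delta\le1/2$ and $\nu_0>0$. For all sufficiently small $\epsilon>0$, the algorithm for (22), with steps as in Theorem 11, converges to a non-optimal point from every $X(\nu)$ with $\nu_0\le\nu\le\infty$.*

*Proof:* By the implicit function theorem, $X(\nu)$ depends continuously on $(1/\nu,\epsilon)\in[0,1/\nu_0]\times[0,1/2]$. The corresponding points $(t,s,y)$ form a compact subset of $\Omega$, to which Theorem 11 applies. □

## 5 Concluding Remarks

Theorem 8 shows that no method of choosing the starting point can be combined with a universal positive lower bound on the stepsizes to give a convergent affine scaling algorithm for SDP. On (5), any sequence (4) tending to optimality must take infinitely many steps with $\|P\|_X<\delta$.

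Both examples depend on $\delta$. Our results therefore do not exclude convergence with stepsizes tending to zero, or with a constant stepsize chosen small enough for the particular problem. We have not tried to optimize the constants in the choice of $d$.

In both examples the failure comes from the term $G$ in (9). It is of second order in the step, so it is absent from the continuous trajectories. In (5) it keeps acting however close to optimality the algorithm starts. In (22) we prove failure only from a prescribed compact set, with $\epsilon$ chosen afterwards. We do not claim failure from every starting point for programs with the regularity properties of Proposition 9.
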